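# Optimal Production under Changing Requirements and Limits: Exact Responses and a Regrouping Law

Claude

*Autonomous unpublished manuscript*

## PREFACE

### Nonmathematical Summary

A firm must meet known requirements for one product over $n$ periods. Each period has a convex production cost, a convex inventory cost, and limits on production and inventory. Veinott showed that, when ties are suitably broken, larger requirements call for at least as much production in every period. He proved the same for cumulative requirements and cumulative production.

A revised forecast usually goes up in some periods and down in others, and the limits may move as well. For every such revision we determine exactly which changes in optimal production can occur as the costs and the original data vary.

When the limits stay fixed, the response obeys a simple law. Spread each period's change in requirements evenly over that period. Then the horizon can be cut into $n$ consecutive intervals so that **the change in production in period $t$ equals the net change in requirements over the $t$-th interval**. We say that the change in production is a *regrouping* of the change in requirements. In particular, the former cannot alternate in sign more often than the latter.

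For a product made in whole units, the law needs no assumption on costs. Take any planning rule that matches total production to total requirements and is defined whenever each requirement lies in a given range. If the rule has Veinott's two monotonicity properties, it obeys the law.

*Example.* Let the requirements of four periods change as in Table 1, with the limits fixed and the costs strictly convex. Treating the four changes one at a time places each change in production between $-4$ and $6$. The table gives the exact extremes.

Table 1

| Period | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Change in requirements | 3 | −2 | 3 | −2 |
| Least possible change in production | 0 | −2 | −1 | −2 |
| Greatest possible change in production | 4 | 4 | 4 | 2 |

## 1. Introduction and Summary

We study the model of Veinott [12], in which production levels $x_t$ meet requirements $r_t$ at least cost. The total cost is a sum of convex functions of the individual production and inventory levels, and these levels have upper and lower limits. Capital letters denote cumulative sums, and $\Delta$ denotes the change between two problems.

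The main theorem of [12] assumes that no requirement falls and no limit rises. It concludes that optimal production in period $t$ need fall by no more than the sum of four terms. Two are the reductions in the upper and lower production limits of period $t$. The other two are the largest reductions in the upper and in the lower inventory limits from period $t$ on. With fixed limits, this theorem and its companion state that, for suitably chosen optima,

$$\Delta r\ge0\ \Rightarrow\ \Delta x\ge0,\qquad\qquad \Delta R\ge0\ \Rightarrow\ \Delta X\ge0. \tag{1}$$

We obtain four results.

First, we drop the assumption on the directions of the changes and find the exact set of possible responses (Theorem 1). This gives the best bounds on $\Delta x_t$ that depend only on the changes in the parameters. Under Veinott's assumption, his sum of four terms can be replaced by their maximum.

Second, with fixed limits and suitably chosen optima, there are times $0=\tau_0\le\tau_1\le\dots\le\tau_n=n$ such that

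$$\Delta x_t=\Delta R(\tau_t)-\Delta R(\tau_{t-1}),\qquad t=1,\dots,n, \tag{2}$$

where $\Delta R$ is interpolated linearly (Theorem 2). We call (2) the *regrouping law*. It contains both parts of (1), and it restricts both the order and the size of the oscillations of $\Delta X$. A corrected form holds when limits change.

Third, for integer planning rules defined on a box of requirements, (1) and (2) are equivalent (Theorem 3). Neither convexity nor separability is needed. So the law extends to every integer model, on such a box, in which the two monotonicity properties hold.

Fourth, this equivalence fails for a divisible product. For example, take $n=3$ and the convex cost $(x_1-r_1/2)^2+(x_2-r_2/2)^2$, with $X_3=R_3$. The optimal rule satisfies (1). Yet $\Delta r=(4,-2,0)$ gives $\Delta x=(2,-1,1)$, which has an extra sign change and so violates (2). We show that a continuously differentiable rule on $\mathbb R^n$ obeys the law exactly when all minors of its Jacobian are everywhere nonnegative (Theorem 4).

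Theorems 3 and 4 concern changes in requirements only. We do not treat divisible models that are both nonseparable and nonsmooth.

The closest earlier work is that of Granot and Veinott [5] on convex network flows, which Gautier, Granot and Zheng [4] extended to separable convex programs. That theory gives the sign and relative size of the responses to one parameter. It bounds the response to several parameters by the sum of their absolute changes. The exchange argument in our Theorem 1(a) comes from [12] and [5], and consistent selections among tied optima are studied in [4]. Our additions there are the converse and the exact bounds.

For nonseparable costs, conclusions of type (1) follow from submodularity [11], M-convexity [1], [7], [8] and S-convexity [2]. We know of no result like (2) in these theories, and the example above shows that (2) is not a formal consequence of (1) for a divisible product.

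That totally nonnegative matrices do not increase sign changes is classical [9]. For nonlinear maps there is the difficulty, discussed in [6], that an average of such matrices need not be totally nonnegative. We avoid averaging by using a theorem of Gale and Nikaidô [3]. Theorem 3 resembles the theorem of Speyer and Williams [10] that three-term relations suffice for tropical total positivity, but we do not use their result.

Section 2 gives the definitions. Section 3 determines the possible responses. Section 4 proves the law for Veinott's model, and Section 5 treats general costs.

## 2. Formulation of the Problem

Let $n\ge2$. A *parameter set* $p$ consists of requirements $r$ and finite limits $\underline x,\bar x,\underline y,\bar y$. A schedule $x$ has inventories

$$y_0=0,\qquad y_t=y_{t-1}+x_t-r_t\quad(1\le t\le n). \tag{3}$$

It is *feasible* for $p$ if

$$y_n=0,\qquad \underline x_t\le x_t\le\bar x_t\quad(1\le t\le n),\qquad \underline y_t\le y_t\le\bar y_t\quad(1\le t<n).$$

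It is *optimal* for $p$ if, among feasible schedules, it minimizes

$$\sum_{t=1}^n c_t(x_t)+\sum_{t=1}^{n-1}h_t(y_t). \tag{4}$$

The functions $c_t,h_t$ are convex and continuous on intervals containing all limits under consideration. Requirements, production and inventories may have either sign. We call $p$ feasible if it has a feasible schedule. The $t$-th unit vector is $e_t$.

A finite sequence is a *sample* of a continuous function $\Gamma$ on an interval if its terms are $\Gamma(\tau_0),\Gamma(\tau_1),\dots$ for some $\tau_0\le\tau_1\le\cdots$. We identify a finite sequence with its piecewise linear interpolant, so that sequences can be sampled too.

For $v\in\mathbb R^n$, let $V$ interpolate $V(0)=0$ and $V(t)=v_1+\dots+v_t$. We call $u$ a *regrouping* of $v$, and write $u\preceq v$, if $U(n)=V(n)$ and $U(0),\dots,U(n)$ is a sample of $V$. The first and last sampling times may then be taken to be $0$ and $n$. Thus (2) says that $\Delta x\preceq\Delta r$.

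**Lemma 1**

(a) A sample of a sample of $\Gamma$ is a sample of $\Gamma$. In particular, $\preceq$ is transitive.

(b) The relation $u\preceq v$ is preserved by limits and by multiplying both vectors by a scalar.

(c) If $u\preceq v$, every alternating sequence of strict signs that occurs as a subsequence in $u$ also occurs in $v$. Moreover $\sum|u_t|\le\sum|v_t|$ and $\min V\le U\le\max V$.

*Proof:* For (a), let $V(j)=\Gamma(\sigma_j)$ at integers $j$. For $j-1<s<j$, let $\sigma_s$ be the first time in $[\sigma_{j-1},\sigma_j]$ at which $\Gamma$ equals $V(s)$. By the intermediate value theorem, $\sigma_s$ exists and is nondecreasing in $s$. Compose it with the sampling times of $V$.

Part (b) follows from compactness of the set of sampling times and from linearity.

For (c), if $u_t\ne0$, then $V$ has a slope of the same sign somewhere inside $[\tau_{t-1},\tau_t]$. These intervals are in order, which gives the first assertion. The others are immediate. ∎

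## 3. The Exact Set of Responses

Fix a change $\Delta p=p'-p$. Let $[\alpha_t,\beta_t]$ be the smallest interval containing $0,\Delta\underline x_t,\Delta\bar x_t$. Let $[\mu_t,\nu_t]$ be the smallest interval containing $0,\Delta\underline y_t,\Delta\bar y_t$, and put $\mu_t=\nu_t=0$ for $t=0,n$.

A vector $\Delta x$ with the same total as $\Delta r$ determines $\Delta y$ through (3). Let $\xi_t$ be the point of $[\alpha_t,\beta_t]$ nearest to $\Delta x_t$, and $\eta_t$ the point of $[\mu_t,\nu_t]$ nearest to $\Delta y_t$. Define the *excesses*

$$a_t=\Delta x_t-\xi_t,\qquad b_t=\Delta y_t-\eta_t.$$

Note that $b_0=b_n=0$. We call $\Delta x$ *admissible* if there is no pair $i<j$ for which the numbers

$$a_i,\ b_i,\ b_{i+1},\ \dots,\ b_{j-1},\ -a_j \tag{5}$$

are all positive or all negative. This definition is symmetric in the two problems.

**Theorem 1**

(a) Let $p$ and $p'$ be any feasible parameter sets. If $x$ is optimal for $p$, there is an $x'$ optimal for $p'$ such that $x'-x$ is admissible. Moreover, if for each parameter set we select the optimal schedule with least $\sum x_t^2+\sum y_t^2$, then the difference of any two selected schedules is admissible.

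(b) Conversely, let $\Delta p$ be arbitrary and $\Delta x$ admissible. There are strictly convex costs and feasible parameter sets $p$ and $p+\Delta p$ whose unique optimal schedules differ by $\Delta x$.

We state the resulting bounds before giving the proofs. In them, $[i,j]$ ranges over the intervals of periods that contain $t$.

**Corollary 1**

Every admissible $\Delta x$ satisfies

$$\Delta x_t\ge\min\Big\{\alpha_t,\ \min_{[i,j]\ni t}\Big(\sum_{s=i}^j\Delta r_s+\mu_j-\nu_{i-1}-\sum_{s\in[i,j],\,s\ne t}\beta_s\Big)\Big\}, \tag{6}$$

$$\Delta x_t\le\max\Big\{\beta_t,\ \max_{[i,j]\ni t}\Big(\sum_{s=i}^j\Delta r_s+\nu_j-\mu_{i-1}-\sum_{s\in[i,j],\,s\ne t}\alpha_s\Big)\Big\}. \tag{7}$$

For every $\Delta p$ and $t$, each bound is attained by a pair of problems with strictly convex costs.

Suppose, as in [12], that no requirement falls and no limit rises. Then $\beta=\nu=0$, and (6) gives

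$$\Delta x_t\ge\min\{\alpha_t,\mu_t,\dots,\mu_n\}.$$

This is the main inequality of [12] with the sum of its four terms replaced by their maximum. With fixed limits, (6) and (7) involve only zero and the interval sums of $\Delta r$, as in Table 1.

*Proof of Theorem 1, part (a):* Collect $x_1,\dots,x_n,y_1,\dots,y_{n-1}$ in a vector $w$, with limits $\underline w,\bar w$. Call its coordinates *activities*.

Suppose that $w,w'$ are optimal and the numbers (5) have a common strict sign. Let $d_k$ be the sign of the excess when $k$ is one of the activities $x_i,y_i,\dots,y_{j-1},x_j$, and let $d_k=0$ otherwise. Adding a multiple of $d$ preserves (3) and $y_n=0$.

If $d_k=1$, then $\Delta w_k>\max(0,\Delta\underline w_k,\Delta\bar w_k)$. Hence

$$w_k<w_k',\qquad w_k<\bar w_k,\qquad w_k'>\underline w_k'.$$

The mirror inequalities hold if $d_k=-1$. So for small $\epsilon>0$, the vectors $w+\epsilon d$ and $w'-\epsilon d$ are feasible for $p$ and $p'$. In each activity the two values have moved toward each other by equal amounts. By convexity the sum of the two costs has not increased, so both new vectors are optimal.

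The vector $w'-\epsilon d$ is strictly closer to $w$ than $w'$ is. Therefore the optimum for $p'$ nearest to $w$ gives an admissible difference. Also, for small $\epsilon$,

$$\|w+\epsilon d\|^2+\|w'-\epsilon d\|^2<\|w\|^2+\|w'\|^2,$$

so $w$ and $w'$ cannot both be optima of least norm. ∎

*Proof of Theorem 1, part (b):* We take $r=0$ and arrange that the two optima are $0$ and $\Delta w$.

On nodes $0,\dots,n$, represent $x_t$ by an arc from $0$ to $t$, and $y_t$ by an arc from $t$ to $t+1$. Delete the arcs of zero excess and reverse those of negative excess. Admissibility says that no directed cycle remains. Hence there are numbers $\pi_0=0,\pi_1,\dots,\pi_n$ that increase strictly along every remaining arc.

Give $x_t$ the price $\pi_t$ and $y_t$ the price $\pi_{t+1}-\pi_t$. By (3), all schedules feasible for $p'$ have the same total price, $\sum\pi_tr_t'$.

Consider one activity, with change $\delta$ and price $\theta$. It suffices to choose its limits and a strictly convex cost $\varphi$ so that $0$ minimizes $\varphi(z)$ within the old limits and $\delta$ minimizes $\varphi(z)-\theta z$ within the new ones. Let $M>|\theta|$. Any limit not specified below is placed far enough out to be inactive in both problems.

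*Case 1: the excess is nonzero.* Then $\delta$ and $\theta$ have the same strict sign. Take $\varphi(z)=\theta z^2/(2\delta)$.

*Case 2: $\delta=0$.* Take $\varphi(z)=z^2+M|z|$.

*Case 3: the excess is zero and $\delta\ne0$.* By symmetry let $\delta>0$. Then one of the limits rises by at least $\delta$.

If the upper limit does, set its old value to $0$ and take $\varphi(z)=(z-\delta)^2+M|z-\delta|+\theta z$. This function decreases on $z\le0$, and $\varphi(z)-\theta z$ is least at $\delta$.

Otherwise set the new lower limit to $\delta$, so that the old one is at most $0$, and take $\varphi(z)=z^2+M|z|$. This function is least at $0$, and $\varphi(z)-\theta z$ increases on $z\ge\delta$. ∎

*Proof of Corollary 1:* We prove (7); reversing all signs gives (6). Suppose $\Delta x_t>\beta_t$, so that $a_t>0$. Let $j\ge t$ be least with $b_j\le0$, and let $i\le t$ be greatest with $b_{i-1}\ge0$.

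For $t<s\le j$, the numbers $b_t,\dots,b_{s-1}$ are positive. For $i\le s<t$, the numbers $b_s,\dots,b_{t-1}$ are negative. In both cases admissibility gives $a_s\ge0$, so $\Delta x_s\ge\alpha_s$. Also $\Delta y_j\le\nu_j$ and $\Delta y_{i-1}\ge\mu_{i-1}$. Now (7) follows from

$$\sum_{s=i}^j\Delta x_s=\sum_{s=i}^j\Delta r_s+\Delta y_j-\Delta y_{i-1}.$$

To attain the term of (7) indexed by $[i,j]$, put $\Delta x_s=\alpha_s$ for $s\in[i,j]\setminus\{t\}$. Put $\Delta y_j=\nu_j$, $\Delta y_{i-1}=\mu_{i-1}$, and $\Delta y_s=0$ for $s<i-1$ and $s>j$. Equation (3) determines the remaining changes. A sequence (5) with no zero term would need both of its end periods in $[i,j]$, where only $a_t$ can be nonzero. So $\Delta x$ is admissible.

To attain $\beta_t$, put $\Delta x_t=\beta_t$ and let one other period absorb the rest of the total. At most one $a_s$ is then nonzero. Theorem 1(b) applies in both cases. ∎

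## 4. The Regrouping Law

**Theorem 2**

If $\Delta x$ is admissible, then

$$\Delta x-\xi\preceq v,\qquad\text{where } v_t=\Delta r_t-\xi_t+\eta_t-\eta_{t-1}. \tag{8}$$

In particular, if the limits are unchanged, the optimal schedules of Theorem 1(a) satisfy $\Delta x\preceq\Delta r$.

Consider some consequences for fixed limits. If requirements rise before some date and fall after it, Lemma 1(c) shows that no fall in production precedes a rise. For instance, $\Delta r=(1,1,-1,-1)$ cannot produce $\Delta x=(1,-1,1,-1)$, although this response satisfies $0\le\Delta X\le\Delta R$.

The law says more than a count of sign changes does. The change $\Delta r=(1,-1,2,-2)$ cannot produce $\Delta x=(2,-2,1,-1)$, because the large and small oscillations are in the wrong order.

Finally, consider a chain of firms in which each firm's production is the requirement of its supplier. Suppose each firm has a feasible problem of its own and uses the least-norm optimum. By transitivity, the change in production at every level is a regrouping of the change in final requirements.

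*Proof:* Put $u=\Delta x-\xi$, so that $u_t=a_t$. By (3), $U(t)-V(t)=b_t$ at integers $t$. Thus $U=V$ at $0$ and $n$. We construct a nondecreasing function $\tau$ on $[0,n]$ with $U=V\circ\tau$. Where $U(t)=V(t)$, put $\tau(t)=t$.

Let $(\sigma,\sigma')$ be a maximal interval on which $U>V$. Suppose that within it $U$ rises during period $i$ and falls during a later period $j$. Then $a_i,b_i,\dots,b_{j-1},-a_j$ are all positive, which is excluded. Hence there is a $\rho$ such that $U$ is nonincreasing on $[\sigma,\rho]$ and nondecreasing on $[\rho,\sigma']$.

Take $t\in(\sigma,\sigma')$. If $t\le\rho$, then $V(\sigma)\ge U(t)>V(t)$, and we let $\tau(t)$ be the first time in $[\sigma,t]$ at which $V$ equals $U(t)$. If $t>\rho$, then $V(t)<U(t)\le V(\sigma')$, and we let $\tau(t)$ be the last such time in $[t,\sigma']$.

The monotonicity of $U$ on each piece makes $\tau$ nondecreasing, with values in $[\sigma,\sigma']$. Intervals on which $U<V$ are handled by reversing signs. ∎

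## 5. General Costs

We now drop the form (4). A *planning rule* on a set $D\subseteq\mathbb R^n$ assigns to each $r\in D$ a schedule $x=\Phi(r)$ with $X_n=R_n$. It *obeys the regrouping law* if

$$\Phi(r')-\Phi(r)\preceq r'-r\qquad\text{for all } r,r'\in D.$$

### Production in Whole Units

Call a rule *integral* if $D$ is a product of intervals of integers and $\Phi$ has integer values.

**Theorem 3**

An integral planning rule obeys the regrouping law if and only if both implications in (1) hold for all $r,r'\in D$.

The rule need not come from any optimization problem. After the proof we give conditions on a nonseparable cost under which the theorem applies.

*Proof:* The law plainly implies (1). Assume (1). Let $x=\Phi(r)$, $x'=\Phi(r')$, $u=x'-x$ and $v=r'-r$. We fix $r$ and use induction on $N=\sum|v_t|$. The case $N=0$ is trivial.

List the units of $v$ in chronological order:

$$v=\sum_{j=1}^N\epsilon_je_{s_j},\qquad \epsilon_j=\pm1,\qquad s_1\le\dots\le s_N.$$

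Let $W_l=\epsilon_1+\dots+\epsilon_l$ for $0\le l\le N$, and call $W$ the *walk* of $v$. Each of $V,W$ is a sample of the other, so we must show that $U$ is a sample of $W$. A walk takes integer values only at integer times, so all sampling times below are integers.

The vector $r'-\epsilon_je_{s_j}$ lies coordinatewise between $r$ and $r'$, and hence in $D$. By the first implication in (1), integrality, and equality of totals, there is a period $k_j$ with

$$\Phi(r'-\epsilon_je_{s_j})=x'-\epsilon_je_{k_j}. \tag{9}$$

*Case 1: $k_j>k_{j+1}$ for some $j$.*

If $\epsilon_j=\epsilon_{j+1}$, the second implication in (1), applied to the requirements in (9) for $j$ and $j+1$, gives $k_j\le k_{j+1}$. So these signs differ. Put $\epsilon=\epsilon_j$ and

$$r''=r'-\epsilon e_{s_j}+\epsilon e_{s_{j+1}}\in D,\qquad x''=\Phi(r'').$$

Comparing $r''$ with the same two requirement vectors, now by the first implication, gives

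$$-e_{k_j}\le\epsilon(x''-x')\le e_{k_{j+1}}.$$

The middle vector is integral with total zero, so it is $0$ or $e_{k_{j+1}}-e_{k_j}$. The latter has a positive cumulative sum at $k_{j+1}$. This is impossible, since $\epsilon(R''-R')\le0$ implies $\epsilon(X''-X')\le0$. Thus $x''=x'$.

By induction, $U$ is a sample of the walk of $r''-r$. That walk is $W$ with the terms $W_j,W_{j+1}$ removed. So $U$ is a sample of $W$.

*Case 2: $k_1\le\dots\le k_N$.*

For $1\le j\le N$, consider the two statements

- $P_j$: the sequence $U(0),\dots,U(k_j-1)$ is a sample of $W_0,\dots,W_{j-1}$;
- $Q_j$: the sequence $U(k_j),\dots,U(n)$ is a sample of $W_j,\dots,W_N$.

Let $W^j$ be the walk of $v-\epsilon_je_{s_j}$. Then

$$W^j_l=W_l\quad(l\le j-1),\qquad W^j_l=W_{l+1}-\epsilon_j\quad(l\ge j-1).$$

By (9) and induction, there are integers $0\le l_0\le\dots\le l_n\le N-1$, depending on $j$, such that

$$W^j_{l_t}=U(t)\quad(t<k_j),\qquad W^j_{l_t}=U(t)-\epsilon_j\quad(t\ge k_j).$$

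If $l_{k_j-1}\le j-1$, then $P_j$ holds. If $l_{k_j}\ge j-1$, then $Q_j$ holds. At least one of these inequalities is true for each $j$. The second is always true for $j=1$, and the first for $j=N$.

Let $j$ be the largest index for which $Q_j$ holds, and put $j'=\min(j+1,N)$. Then $P_{j'}$ holds. Since $k_j\le k_{j'}$ and $j'-1\le j$, the sequence $U(0),\dots,U(k_j-1)$ is a sample of $W_0,\dots,W_j$. Following it by the sample in $Q_j$ shows that $U$ is a sample of $W$. ∎

Now let $G(x,r)$ be a total cost, defined for integer $x$ and for $r$ in an integer box $D$. For each $r$, assume that $G(\cdot,r)$ is finite on a nonempty finite set of schedules with $X_n=R_n$, and is $+\infty$ elsewhere. We use two conditions, required whenever $G(x,r)$ and $G(x',r')$ are finite.

(A) If $r'=r+e_s$ and $x_i>x_i'$, there is a $j$ with $x_j<x_j'$ and

$$G(x-e_i+e_j,r)+G(x'+e_i-e_j,r')\le G(x,r)+G(x',r').$$

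(B) If $R\le R'$, and $x^-,x^+$ have cumulative sums $\min(X,X')$ and $\max(X,X')$, then

$$G(x^-,r)+G(x^+,r')\le G(x,r)+G(x',r').$$

Condition (A) is part of the exchange axiom that defines M-convexity in $(x,-r)$ [7]. Condition (B) is part of submodularity in $(X,R)$ [11].

**Corollary 2**

Under (A) and (B), there is a unique optimal schedule with least $\sum_tX_t$, and the rule that selects it obeys the regrouping law.

*Proof:* If $x,x'$ are optimal, so are both schedules on the left in (A) or (B). Thus (B) gives uniqueness when $r=r'$, and then gives the second implication in (1).

Let $x,x'$ be selected for $r$ and $r+e_s$, and suppose that $x_i>x_i'$. The exchange in (A) preserves $\sum X_t+\sum X_t'$. So $x-e_i+e_j$ is another optimum with least sum, contrary to uniqueness. Hence $x\le x'$, and unit steps give the first implication in (1). Apply Theorem 3. ∎

For example, take several facilities in series, planned jointly in whole units. Every production and stock level has a convex cost and finite integer limits, and initial and final stocks are zero. Let $G(x,r)$ be the least total cost when the first facility produces $x$.

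This cost is not in general of the form (4). It is the value of a convex integer network flow problem with supplies $x$ and demands $r$, and such values are M-convex [7]. So (A) holds. Each cost term is a convex function of a difference of cumulative quantities, hence submodular. Minimizing over some variables preserves submodularity [11], so (B) holds.

Limits that make part of $D$ infeasible can be widened and enforced by large linear penalties, as in [12]. On a finite box this leaves the optima for feasible $r$ unchanged. The selected schedule of the first facility therefore obeys the law between any two feasible requirement vectors.

### A Divisible Product

A matrix is *totally nonnegative* if all its minors are nonnegative.

**Theorem 4**

A continuously differentiable planning rule on $\mathbb R^n$ obeys the regrouping law if and only if its Jacobian is totally nonnegative at every point.

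When a rule is given by the first-order conditions of a smooth strongly convex cost, the implicit function theorem turns this into a test on second derivatives of the cost.

We use three published facts. The first two are due to Whitney and Loewner; see [9]. The third is from [3].

(F1) Every totally nonnegative matrix is a limit of matrices whose minors are all positive.

(F2) Every nonsingular totally nonnegative matrix is a product of nonsingular nonnegative bidiagonal matrices.

(F3) If $F:\mathbb R^k\to\mathbb R^k$ is differentiable and all principal minors of its Jacobian are everywhere positive, then $\omega\ge0$ and $F(\omega)\le F(0)$ imply $\omega=0$.

We begin with the linear case, which is a consequence of the classical theory.

**Lemma 2**

Let $K$ be an $n\times n$ matrix whose columns sum to one. Then $Kv\preceq v$ for all $v$ if and only if $K$ is totally nonnegative.

*Proof:* Let $K$ be totally nonnegative. By (F1), normalization of columns, and Lemma 1(b), we may assume that $K$ is nonsingular. Write $K=E_1\cdots E_k$ as in (F2). Let $S_j$ be the diagonal matrix of column sums of $E_1\cdots E_j$, so that $S_0=S_k=I$. Then $K$ is the product of the nonnegative bidiagonal matrices $S_{j-1}E_jS_j^{-1}$, whose columns sum to one.

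A lower bidiagonal factor replaces each $V(t)$ by a value of $V$ on $[t-1,t]$. An upper bidiagonal factor replaces it by a value on $[t,t+1]$. Each gives a regrouping, and transitivity gives $Kv\preceq v$.

Conversely, a square submatrix with negative determinant has a negative real eigenvalue. Extend a real eigenvector by zeros to a vector $v$, and let its nonzero entries form $m$ runs of constant sign. Then $Kv$ contains $m$ alternating signs that begin with the sign opposite to the first run. Since $v$ does not, Lemma 1(c) excludes $Kv\preceq v$. ∎

*Proof of Theorem 4:* The Jacobian $J$ has columns summing to one. If the law holds, difference quotients and Lemma 1(b) give $J(r)v\preceq v$ for all $v$. So $J(r)$ is totally nonnegative by Lemma 2.

Now let $J$ be totally nonnegative everywhere. Suppose that $u=\Phi(r')-\Phi(r)$ is not a regrouping of $v=r'-r$. We construct a map that contradicts (F3).

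*Step 1: an oscillation of $U$ that $V$ cannot match.* The function $U$ is not constant. Cut $[0,n]$ at integers $0=t_0<t_1<\cdots$ into stretches on which $U$ is monotone and the differences $U(t_i)-U(t_{i-1})$ have alternating strict signs $\epsilon_i$.

Put $\sigma_0=0$, and let $\sigma_i$ be the first time after $\sigma_{i-1}$ at which $V$ equals $U(t_i)$. If all these times existed, Lemma 1(a) would give $u\preceq v$. Let $m$ be the first index for which $\sigma_m$ does not exist.

Let $I_i$ consist of the integers in $[\sigma_{i-1},\sigma_i)$ for $i<m$, and let $I_m$ consist of those in $[\sigma_{m-1},n]$. These possibly empty sets partition $\{0,\dots,n\}$, and $\epsilon_i(V(s)-U(t_i))<0$ for $s\in I_i$. For small $\theta>0$, the levels $L_i=U(t_i)-\epsilon_i\theta$ therefore satisfy

$$\zeta_s:=\epsilon_i(L_i-V(s))\ge0\quad(s\in I_i),\qquad \epsilon_i(L_i-L_{i+1})>0\quad(i<m). \tag{10}$$

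*Step 2: a map that reverses signs.* For $Z=(Z_0,\dots,Z_n)$, let $\nabla Z$ have coordinates $Z_s-Z_{s-1}$, and put

$$f_t(Z)=Z_0+\sum_{j\le t}\big[\Phi_j(r+\nabla Z)-\Phi_j(r)\big].$$

Then $f(0)=0$ and $f(V)=U$. Adding a constant to all coordinates of $Z$ adds it to every $f_t$. By Lemma 2, the derivative of $f$ at any point, in a direction $Z$, is a sample of $Z$.

For $\omega=(z,\gamma)\in\mathbb R^m\times\mathbb R^{m-1}$, define

$$\lambda_i=\gamma_i+\dots+\gamma_{m-1},\qquad Z_s=\lambda_i+z_i\zeta_s\quad(s\in I_i), \tag{11}$$

with $\lambda_m=0$. Put $q_i=f_{t_i}(Z)-\lambda_i$ and

$$\Psi(\omega)=(q_1,\dots,q_m,\ q_2-q_1,\dots,q_m-q_{m-1}).$$

Thus $\Psi(0)=0$. Let $\omega^*$ have $z_i=-\epsilon_i$ and $\gamma_i=L_i-L_{i+1}$. At this point $Z=V-L_m$, so $q_i=\epsilon_i\theta$ and $q_{i+1}-q_i=-2\epsilon_i\theta$. By (10), every coordinate of $\Psi(\omega^*)$ has the strict sign opposite to the corresponding coordinate of $\omega^*$.

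*Step 3: nonsingularity.* Let $H$ be the Jacobian of $\Psi$ at any point, and let $S$ be a diagonal matrix with positive diagonal. We show that $H\omega=-S\omega$ implies $\omega=0$.

Form $\lambda,Z$ from this $\omega$ by (11). Let $\dot q_i$ be the derivative of $q_i$ in the direction $\omega$. The equation gives

$$\operatorname{sign}z_i=-\operatorname{sign}\dot q_i,\qquad \operatorname{sign}(\lambda_{i+1}-\lambda_i)=\operatorname{sign}(\dot q_{i+1}-\dot q_i). \tag{12}$$

So it suffices to prove that $\dot q=0$.

Let $\Gamma$ be the polygonal path made of $m$ consecutive *blocks*. Block $i$ visits $\lambda_i$, then the values $Z_s$ for $s\in I_i$ in order, then $\lambda_i$ again. A straight *link* joins each block to the next. Since $Z$ is a sample of $\Gamma$, there are times $\tau_1\le\dots\le\tau_m$ with

$$\Gamma(\tau_i)=\lambda_i+\dot q_i.$$

Suppose $\dot q\ne0$. Divide $1,\dots,m$ into maximal runs on which $\dot q$ is positive, negative or zero. By (12), $\Gamma$ is constant along a zero run. For a nonzero run $C$, let $T_C$ be the closed time interval consisting of its blocks, all links touching them, and the blocks and links within any adjacent zero runs. These intervals cover the domain of $\Gamma$ in order, and consecutive ones overlap.

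If $C$ is positive, choose $i(C)\in C$ to maximize $\lambda_i$. By (12), $\Gamma\le\lambda_i$ on block $i$ for each $i\in C$. Also, $\lambda$ decreases on leaving $C$ at either end. Hence, throughout $T_C$,

$$\Gamma\le\lambda_{i(C)}<\Gamma(\tau_{i(C)}).$$

So $\tau_{i(C)}\notin T_C$. If $C$ is negative, minimizing $\lambda_i$ gives the same conclusion.

For the first nonzero run, $\tau_{i(C)}$ must therefore lie to the right of $T_C$. Since the times are nondecreasing and consecutive intervals overlap, the same follows for each later nonzero run. This is impossible for the last one. Thus $\dot q=0$.

*Step 4: conclusion.* By Step 3, $\det(H+S)$ never vanishes. It is positive when $S$ is a large multiple of $I$, so by continuity it is always positive. Let some diagonal entries of $S$ tend to infinity and the others to zero. This shows that all principal minors of $H$ are nonnegative. Those of $H+\kappa I$ are then positive for every $\kappa>0$.

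Let $E$ be the diagonal matrix of signs of $\omega^*$, and put $F(\omega)=E\Psi(E\omega)+\kappa\omega$. Conjugation by $E$ preserves principal minors, so (F3) applies to $F$. But $E\omega^*>0$, and Step 2 gives $F(E\omega^*)<0=F(0)$ for small $\kappa$. This contradiction completes the proof. ∎
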